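\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\tc}{\Pi_{\mathrm{TC}}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tW}{\tilde W}
\newcommand{\tZ}{\tilde Z}

\title{\textbf{A Short Proof of the Two-Factor Theorem for Transition Couplings of Random Walks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-factor theorem of Yi, O'Connor, McGoff and Nobel, which relates the optimal transition couplings of two directed networks to those of their factors. Couplings are projected by averaging and lifted by one explicit kernel. The lifting half of the theorem is proved as originally stated. The projection half is false as originally stated, because the image of an optimal coupling need not be Markov. We show that this is the only obstruction: the Markov chain with the same edge alignment as the image is always optimal. Moreover, the original statement holds for every cost outside a finite union of hyperplanes.
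\end{abstract}

\noindent\textbf{Keywords:} network alignment, factor map, lumpability, transition coupling

\section{Introduction}

A large network can often be summarized by merging vertices that play the same role. When two networks are to be aligned, one would like to know whether aligning their summaries gives the same answer. \citet{Yi} study this question for their procedure NetOTC, which aligns two networks by finding a transition coupling of their random walks with least expected cost. The summaries they consider are called factors. Their principal theoretical result, which we call the two-factor theorem, concerns costs that depend on vertices only through their images in the factors. It asserts that optimal couplings of the large networks project to optimal couplings of the factors, and that every optimal coupling of the factors can be lifted.

The original proof has several layers. It uses a theorem on deterministic couplings and a proposition on relatively independent joinings. The proposition is applied three times, to chains on successively larger product spaces, and the lift is read off from a process with four coordinates.

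In this paper we replace that construction by a single rule: move the two factor walks according to their coupling, and then let each large network independently make a step consistent with the move of its factor. One identity, summed in two ways, shows that this rule has the required properties, and an average supplies a stationary distribution. The argument uses no joinings, no auxiliary chains on larger spaces, and none of the results of \citet{Yi}. It applies without change to reducible and periodic couplings. The theorem on deterministic couplings is no longer an ingredient, and we give it a separate proof of a few lines.

One correction is unavoidable. Transition couplings are Markov by definition, and the original proof takes for granted that their images under factor maps are again transition couplings. We give an optimal coupling whose image is not Markov, so the projection statement cannot be proved as printed. We prove it with the image replaced by its Markov approximation, which has the same cost and the same vertex and edge alignments. This replacement changes nothing when the image is Markov, so our version contains every true instance of the original statement. A separate argument shows that the image is Markov for generic costs.

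\subsection{Outline of the Paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} sets up the definitions. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:examples} contains two examples, including the counterexample, and Section~\ref{sec:conclusion} concludes. All proofs are collected in Section~\ref{sec:proofs}; that of the two-factor theorem is Section~\ref{sec:mainproof}.

\section{Related Work}\label{sec:related}

We know of no earlier proof of the two-factor theorem other than the one in \citet[Section~8.4]{Yi}. The tools used here are classical, and their sources are as follows.

\paragraph{Transition Couplings.}
Optimal transition couplings were introduced by \citet{OConnor}; Lemma~\ref{lem:basic}(b) below is essentially their Proposition~4. Replacing a process by a Markov chain with the same transition frequencies is a standard device for Markov decision processes, as is the linear description of those frequencies \citep{Puterman}. \citet{Calo} use such a description for discounted transport between Markov chains. Our proof of Proposition~\ref{prop:generic} adapts the familiar principle that extreme occupation measures come from non-randomized policies.

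\paragraph{Lumping and Gluing.}
Factor maps are the strong lumpings of \citet{KemenySnell}, and Lemma~\ref{lem:basic}(a) is the easy half of the lumpability criterion. Row by row, our lifted kernel is the gluing construction of optimal transport \citep[Lemma~7.6]{Villani}. It also has the form of the Markov embeddings of \citet{Wolfer}. When the two factors coincide and are coupled diagonally, it reduces to the kernel in the auxiliary proposition of \citet{Yi}; couplings over a common strong lumping go back to \citet{Edalat}. \citet{Crane} solve the harder problem of coupling two chains over a common weak lumping, including the stationary case. We obtain stationarity by the averaging argument of \citet{KB}.

\paragraph{Undirected Networks.}
\citet{Hoang} study reversible transition couplings under the name of graph joinings. \citet[Proposition~4.4]{Xiang} show that disjointness of undirected graphs passes to factors, a close relative of the lifting statement. Neither the networks nor the couplings below are assumed to be reversible.

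\section{Transition Couplings and Factors of Networks}\label{sec:background}

\subsection{Random Walks and Factor Maps}

A network consists of a finite vertex set $U$ and weights $w(u,u')\ge 0$, with a directed edge wherever the weight is positive. All networks are strongly connected, as the definition of factor in \citet{Yi} requires. The kernel $P(u'\mid u)=w(u,u')/\sum_{x}w(u,x)$ is then irreducible, so it has a unique stationary distribution, which is everywhere positive. The \emph{random walk} on the network is the stationary Markov chain with kernel $P$. Distributions are row vectors, $\phi_*\nu$ is the image of a distribution $\nu$ under a map $\phi$, and maps are applied to processes term by term.

\begin{defn}
Let $K$ and $L$ be transition kernels on finite sets. A map $\phi$ between these sets \emph{carries $K$ to $L$} if
\[
\phi_*K(\cdot\mid s)=L(\cdot\mid\phi(s))\qquad\text{for every state } s.
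\]
A \emph{factor map} from a network $G$ to a network $H$ is a map of vertex sets that carries the kernel of $G$ to the kernel of $H$.
\end{defn}

This is the condition on weights in \citet[Section~5.4]{Yi}, divided by the out-degree. A factor map is onto, since no edge of $H$ leaves its range.

\subsection{Optimal Transition Couplings}

\begin{defn}
Let $X$ and $Y$ be random walks on $U$ and $V$ with kernels $P$ and $Q$. A coupling $(\tX,\tY)$ of $X$ and $Y$ is a \emph{transition coupling} if it is a stationary Markov chain with a kernel $R$ such that each row $R(\cdot\mid u,v)$ has marginals $P(\cdot\mid u)$ and $Q(\cdot\mid v)$. We write $\tc(X,Y)$ for the set of these couplings, identified when equal in law.
\end{defn}

Given $c:U\times V\to\mathbb R_+$, the \emph{cost} of a coupling is $\mathbb E\,c(\tX_0,\tY_0)$. A transition coupling is \emph{optimal} if its cost is least in $\tc(X,Y)$. The \emph{vertex alignment} of a coupling is its law at time $0$, and its \emph{edge alignment} is its joint law at times $0$ and $1$.

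\begin{defn}
The \emph{Markov approximation} $\cM(T)$ of a stationary finite-valued process $T$ is the Markov chain that starts from the law of $T_0$ and has transition probabilities $\mathbb P(T_1=t'\mid T_0=t)$.
\end{defn}

The chain $\cM(T)$ is stationary because $T_1\eqd T_0$. It has the same joint law as $T$ at times $0$ and $1$, and $\cM(T)\eqd T$ exactly when $T$ is Markov.

\section{Behavior of Optimal Couplings under Factor Maps}\label{sec:results}

\subsection{A Single Factor Map}

A transition coupling $(\tX,\tY)$ is \emph{deterministic} if $\tY_0=f(\tX_0)$ almost surely for some map $f$, called the induced map. The first of the two theorems of \citet{Yi} identifies the maps that occur.

\begin{restatable}{thm}{onefactor}\label{thm:one}
Let $G_1$ and $G_2$ be networks with random walks $X$ and $Y$.
\begin{enumerate}
\item If $f$ is a factor map from $G_1$ to $G_2$, then $(X,f(X))$ is a deterministic transition coupling of $X$ and $Y$. In particular, $f(X)\eqd Y$.
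\item The map induced by any deterministic transition coupling of $X$ and $Y$ is a factor map.
\end{enumerate}
\end{restatable}

\subsection{Two Factor Maps}

Now let $G_1,G_2,H_1,H_2$ be networks with vertex sets $U,V,A,B$, kernels $P,Q,\bar P,\bar Q$, and random walks $X,Y,W,Z$. Let $f:U\to A$ and $g:V\to B$ be factor maps, and put $h(u,v)=(f(u),g(v))$. Fix $c:A\times B\to\mathbb R_+$. Optimality refers to $c$ for couplings of $W$ and $Z$, and to $c_{ext}=c\circ h$ for couplings of $X$ and $Y$.

\begin{restatable}[Two-factor theorem]{thm}{twofactor}\label{thm:two}
The two problems have the same optimal cost, and the following hold.
\begin{enumerate}
\item Let $(\tX,\tY)\in\tc(X,Y)$ be optimal, and let $T=(f(\tX),g(\tY))$. Then $\cM(T)$ is an optimal transition coupling of $W$ and $Z$. In particular, $T$ itself is an optimal transition coupling if and only if it is Markov.
\item For every optimal $(\tW,\tZ)\in\tc(W,Z)$ there is an optimal $(\tX,\tY)\in\tc(X,Y)$ with $(f(\tX),g(\tY))\eqd(\tW,\tZ)$.
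\end{enumerate}
\end{restatable}

Part~2 is the statement of \citet{Yi}. Their part~1 asserts that $T$ is always an optimal transition coupling, which Section~\ref{sec:counter} disproves. The consequence they draw for alignment survives: by part~1 above, optimal vertex and edge alignments of $G_1$ and $G_2$ always project to optimal vertex and edge alignments of $H_1$ and $H_2$.

The next result is not needed for Theorem~\ref{thm:two}. It shows that the original wording can fail only when there is a tie in the factor problem.

\begin{restatable}{prop}{generic}\label{prop:generic}
Suppose that all optimal transition couplings of $W$ and $Z$ have the same vertex alignment. Then $(f(\tX),g(\tY))$ is an optimal transition coupling of $W$ and $Z$ for every optimal $(\tX,\tY)\in\tc(X,Y)$. The hypothesis holds for all $c$ outside a finite union of hyperplanes in $\mathbb R^{A\times B}$ that depends only on $H_1$ and $H_2$.
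\end{restatable}

\section{Examples}\label{sec:examples}

Let $D_1$ be the network on $\{0,1\}$ in which all four weights equal $1$. Its walk is a sequence of independent fair bits. Let $D_2$ be the de Bruijn network on $\{0,1\}^2$, with an edge of weight $1$ from $(i,j)$ to $(j,k)$ for all bits $i,j,k$. Then $f(i,j)=j$ is a factor map from $D_2$ to $D_1$.

\subsection{An Optimal Coupling with a Non-Markov Image}\label{sec:counter}

Take $G_1=D_2$ and $G_2=H_1=H_2=D_1$, and let $g$ be the identity. Let $(\xi_n)_{n\in\mathbb Z}$ be independent fair bits, write $\oplus$ for addition modulo $2$, and set
\[
\tX_n=(\xi_{n-1},\xi_n),\qquad \tY_n=\xi_n\oplus\xi_{n-2}.
\]
This stationary process moves from $((i,j),y)$ to $((j,k),k\oplus i)$, where $k$ is a fair bit independent of the past. It is therefore a transition coupling, and it is optimal for $c\equiv0$. Its image is $T_n=(\xi_n,\xi_n\oplus\xi_{n-2})$. The states $T_0$ and $T_1$ are independent, so if $T$ were Markov it would be i.i.d. But the two coordinates of $T_2$ sum to $\xi_0$, which is the first coordinate of $T_0$. Hence $T$ is not Markov, and so it is not a transition coupling.

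The failure is not confined to constant costs. Adjoin an independent fair bit to each of the four walks at every time, let the factor maps preserve that bit, and let $c$ be the indicator that the two adjoined bits differ. The independent coupling has cost $1/2$. The coupling above, with equal bits adjoined to its two coordinates, has cost $0$, and its image is not Markov for the same reason.

\subsection{The Stationary Distribution of a Lift}\label{sec:stationary}

Take $G_1=G_2=D_2$, $H_1=H_2=D_1$ and $g=f$, and couple the factors by $\tW=\tZ$. The lifted kernel moves from $((i,j),(i',j))$ to $((j,k),(j,k))$, with $k$ a fair bit. The auxiliary proposition in \citet[Section~8.4]{Yi} starts this kernel from the law that makes $u$ and $v$ conditionally independent given their common image. Here that law is uniform on the eight pairs with $f(u)=f(v)$. It is not stationary, since after one step only the four pairs with $u=v$ remain. (\citet{Crane} also observe that one-sided constructions of this kind need not be stationary.) The average in Step~2 of our proof supplies the missing stationary law, and applying that step to a diagonal coupling recovers the conclusion of the proposition.

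\section{Conclusion}\label{sec:conclusion}

The two-factor theorem follows from a statement in which no cost appears: projection followed by Markov approximation maps $\tc(X,Y)$ onto $\tc(W,Z)$, and each coupling of the factors has a lift for which the approximation is unnecessary. Since this map projects edge alignments as well as vertex alignments, the same proof gives Theorem~\ref{thm:two} for costs that depend on two consecutive states.

\section{Proofs}\label{sec:proofs}

We begin with two standard facts.

\begin{lem}\label{lem:basic}
\textup{(a)} If $\phi$ carries $K$ to $L$ and $\xi$ is a Markov chain with kernel $K$, then $\phi(\xi)$ is a Markov chain with kernel $L$.

\textup{(b)} Let $X$ and $Y$ be random walks with kernels $P$ and $Q$. A stationary Markov chain on $U\times V$ belongs to $\tc(X,Y)$ if and only if, at each state $(u,v)$ of positive probability, the law of its next state has marginals $P(\cdot\mid u)$ and $Q(\cdot\mid v)$.
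\end{lem}

\begin{proof}
(a) Given $\xi_0,\dots,\xi_n$, the law of $\phi(\xi_{n+1})$ is $L(\cdot\mid\phi(\xi_n))$. The same is therefore true given $\phi(\xi_0),\dots,\phi(\xi_n)$.

(b) Necessity is immediate. For sufficiency, redefine the row at each null state $(u,v)$ to be $P(\cdot\mid u)\otimes Q(\cdot\mid v)$, which does not change the chain. By (a), its coordinates are stationary Markov chains with kernels $P$ and $Q$. Uniqueness of the stationary distributions shows that they have the laws of $X$ and $Y$.
\end{proof}

\subsection{Result for a Single Factor Map}

\onefactor*
\begin{proof}
For any map $f:U\to V$, the process $(X,f(X))$ is a relabeling of $X$. It is thus a stationary Markov chain whose states of positive probability are the pairs $(u,f(u))$, $u\in U$. From $(u,f(u))$, its next state has marginals $P(\cdot\mid u)$ and $f_*P(\cdot\mid u)$. By Lemma~\ref{lem:basic}(b), it belongs to $\tc(X,Y)$ if and only if $f_*P(\cdot\mid u)=Q(\cdot\mid f(u))$ for all $u$, that is, if and only if $f$ is a factor map. Both parts follow, since by stationarity a deterministic transition coupling with induced map $f$ has the law of $(X,f(X))$.
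\end{proof}

\subsection{Result for Two Factor Maps}\label{sec:mainproof}

\twofactor*
\begin{proof}
\emph{Step 1: Projection.}
Let $(\tX,\tY)\in\tc(X,Y)$ and $T=h(\tX,\tY)$. Given $(\tX_0,\tY_0)=(u,v)$, where $h(u,v)=(a,b)$, the law of $T_1$ has marginals $f_*P(\cdot\mid u)=\bar P(\cdot\mid a)$ and $g_*Q(\cdot\mid v)=\bar Q(\cdot\mid b)$. The law of $T_1$ given $T_0=(a,b)$ is an average of these laws, so it has the same marginals. By Lemma~\ref{lem:basic}(b), $\cM(T)\in\tc(W,Z)$.

\medskip\noindent
\emph{Step 2: Lifting.}
Let $(\tW,\tZ)\in\tc(W,Z)$ have vertex alignment $\mu$ and kernel $S$. Writing $(a,b)=h(u,v)$ and $(a',b')=h(u',v')$, define
\[
R(u',v'\mid u,v)=S(a',b'\mid a,b)\,\frac{P(u'\mid u)}{\bar P(a'\mid a)}\,\frac{Q(v'\mid v)}{\bar Q(b'\mid b)} .
\]
If a denominator vanishes, then so do its numerator and $S(a',b'\mid a,b)$. We read such a fraction as $0$, and the cancellations below remain valid. Since $g$ is a factor map,
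\begin{equation}\label{eq:key}
\sum_{v'\in g^{-1}(b')}R(u',v'\mid u,v)=S(a',b'\mid a,b)\,\frac{P(u'\mid u)}{\bar P(a'\mid a)} .
\end{equation}
Summing \eqref{eq:key} over $b'\in B$ gives $P(u'\mid u)$. Thus $R(\cdot\mid u,v)$ has first marginal $P(\cdot\mid u)$, and by symmetry it has second marginal $Q(\cdot\mid v)$. Summing \eqref{eq:key} over $u'\in f^{-1}(a')$ instead gives $S(a',b'\mid a,b)$. Thus $h$ carries $R$ to $S$.

As $h$ is onto, there is a distribution $\nu$ with $h_*\nu=\mu$. By Lemma~\ref{lem:basic}(a), $h_*(\nu R^k)=\mu S^k=\mu$ for all $k$. The averages $\nu_n=\frac1n\sum_{k=0}^{n-1}\nu R^k$ therefore satisfy
\[
h_*\nu_n=\mu,\qquad \nu_nR-\nu_n=\tfrac1n(\nu R^n-\nu)\longrightarrow0 .
\]
Let $\lambda$ be a limit point of $(\nu_n)$, so that $h_*\lambda=\mu$ and $\lambda R=\lambda$. The chain $(\tX,\tY)$ with initial law $\lambda$ and kernel $R$ belongs to $\tc(X,Y)$ by Lemma~\ref{lem:basic}(b), and $h(\tX,\tY)\eqd(\tW,\tZ)$ by Lemma~\ref{lem:basic}(a).

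\medskip\noindent
\emph{Step 3: Optimality.}
Both constructions preserve cost, because $c_{ext}=c\circ h$. Hence the two problems have the same set of attainable costs, and each construction takes optimal couplings to optimal couplings. The last sentence of part~1 holds because transition couplings are Markov and $\cM(T)\eqd T$ when $T$ is Markov.
\end{proof}

\subsection{Result for Generic Costs}

\generic*
\begin{proof}
Let $(\tX,\tY)$ be optimal, with vertex alignment $\lambda$, kernel $R$, and image $T$. Let $\mu$ and $S$ be the vertex alignment and kernel of $\cM(T)$, which is optimal by Theorem~\ref{thm:two}. Fix $s\in U\times V$ with $\lambda(s)>0$, and put
\[
t=h(s),\qquad \delta=h_*R(\cdot\mid s)-S(\cdot\mid t).
\]
It suffices to show that $\delta=0$ for every such $s$. Indeed, Lemma~\ref{lem:basic}(a), applied on the support of $\lambda$, then shows that $T$ is Markov.

By Step~1, $S(\cdot\mid t)$ is an average of laws with common marginals, in which $h_*R(\cdot\mid s)$ has positive weight. So $\delta$ has zero marginals and vanishes wherever $S(\cdot\mid t)$ does. Since $\mu$ is stationary and $\mu(t)>0$, the communicating class $C$ of $t$ under $S$ is closed, and $\mu>0$ on $C$. Let $N$ be the space of row vectors supported on $C$ with sum zero; it contains $\delta$. The linear map $\alpha\mapsto\alpha-\alpha S$ from $N$ to $N$ is injective, because the fixed row vectors of an irreducible kernel are multiples of its stationary distribution. Hence $\delta=\alpha-\alpha S$ for some $\alpha\in N$.

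For small $\epsilon$ of either sign, $\mu_\epsilon=\mu+\epsilon\alpha$ is a distribution with $\mu_\epsilon(t)>0$. Form $S_\epsilon$ from $S$ by adding $\epsilon\delta/\mu_\epsilon(t)$ to row $t$. For small $|\epsilon|$ this row remains nonnegative, and its marginals are unchanged. Moreover,
\[
\mu_\epsilon S_\epsilon=\mu+\epsilon\alpha S+\epsilon\delta=\mu_\epsilon .
\]
By Lemma~\ref{lem:basic}(b), $\mu_\epsilon$ and $S_\epsilon$ define a transition coupling of $W$ and $Z$. Its cost is affine in $\epsilon$ and least at $\epsilon=0$, so it is constant. All these couplings are therefore optimal. The hypothesis gives $\alpha=0$, and so $\delta=0$.

For the last assertion, Lemma~\ref{lem:basic}(b) shows that the edge alignments of elements of $\tc(W,Z)$ are exactly the distributions $\pi$ on $(A\times B)^2$ that have equal marginals at the two times, say $m$, and satisfy
\[
\sum_{b'}\pi\big((a,b),(a',b')\big)=m(a,b)\bar P(a'\mid a),\qquad
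\sum_{a'}\pi\big((a,b),(a',b')\big)=m(a,b)\bar Q(b'\mid b).
\]
These conditions are linear in $\pi$, so the possible vertex alignments $m$ form a polytope. If $m\mapsto\sum_{a,b}m(a,b)c(a,b)$ has more than one minimizer on this polytope, then it is minimized at two distinct extreme points, and $c$ is orthogonal to their difference. There are finitely many such differences.
\end{proof}

\end{document}
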